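\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\lt}{\leftarrowtail}
\newcommand{\LFP}{\mathsf{LFP}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bel}{\mathit{Bel}\,}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Int}{int}
\newcommand{\para}[1]{\medskip\noindent\textit{#1}}
\newenvironment{ap}[1]{\medskip\noindent{\scshape #1.}\ }{\hfill$\square$\par}

\title{Sharp Limits on Forbidden Attack Patterns\\ for Argument-based Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the topological argumentation models of Shi, Smets and Vel\'azquez-Quesada, grounded belief is not closed under conjunction, but closure returns when attack is symmetric, transitive or unambiguous. We determine how far results of this kind can go. A \emph{pattern condition} is a set of universal sentences about attack and inclusion between arguments. The \emph{width} of a model is the largest number of pairwise conflicting non-empty arguments that a single belief excludes. If a pattern condition guarantees a formula that is not already valid and has at most $k\ge3$ belief subformulas, then all its models have width at most $\binom k2$. This bound is attained for every $k\ge 3$. For the weak aggregation axiom $\mathsf K_n$ the exact bound is $n+1$, and a pattern condition guarantees something new if and only if it guarantees some $\mathsf K_n$. Every formula has a computable weakest pattern condition that guarantees it. We give this condition for closure under conjunction and show that, on Hausdorff spaces, it reduces grounded belief to evidence-based belief up to at most two isolated worlds. The restriction on the language is necessary, since a condition that mentions intersections escapes these bounds. We also correct the original axiomatization of grounded belief.
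\end{abstract}

\section{Introduction}

Semantic theories of evidence explain an agent's beliefs by the information on which they rest. In \cite{vBP}, pieces of evidence are sets of worlds. In \cite{BBOS} they generate a topology, and a proposition is believed when it is supported by an open set that no consistent evidence contradicts. Such an agent never takes sides in a conflict between two pieces of evidence. Shi, Smets and Vel\'azquez-Quesada \cite{SSV17} allow her to do so. They treat open sets as arguments, add an attack relation, and base belief on the grounded extension of \cite{Dung}.

The resulting \emph{grounded belief} is not closed under conjunction, so one looks for conditions on attack that restore closure. Proposition~3.2 of \cite{SSV17} gives three: symmetry, transitivity and unambiguity. Symmetry brings us back to the belief of \cite{BBOS}. The same paper asks whether transitivity among conflicting arguments is enough, and answers negatively by means of probabilistic attack. The framework was developed further in \cite{Shi,SSV18,SSV23}. In particular, \cite{SSV23} studies a second notion, fully grounded belief, and compares the notions with respect to closure. As far as we know, this literature treats conditions on attack one at a time, and gives no bound on what a better condition could achieve.

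The four conditions just mentioned have a common form: each forbids certain finite configurations of arguments. We consider all conditions of this form, allowing infinitely many configurations and allowing them to involve inclusion as well as attack. We measure what a condition leaves to the agent by its \emph{width}, the number of pairwise conflicting arguments that she can still exclude with one belief. Width $0$ corresponds to the belief of \cite{BBOS}.

For closure under conjunction the best possible width is two. More generally, a condition of unbounded width adds \emph{no} formula to the logic of grounded belief, and a new formula with at most $k\ge3$ belief subformulas forces width at most $\binom k2$, which is optimal. Conversely, every condition of bounded width guarantees one of the weak aggregation axioms of Schotch and Jennings \cite{SJ}. On the real line nothing intermediate remains. There, a condition of this form either makes grounded belief equal to evidence-based belief or leaves its logic unchanged.

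The proofs use maximal linked systems, which are familiar from the theory of superextensions \cite{Verbeek} and, on finite sets, as constant-sum simple games \cite{TZ}. The main construction shows that a model in which one belief excludes $m$ conflicting arguments contains an attack graph for every such game on $m$ players.

\para{Outline.} Section~\ref{sec:pre} recalls the framework. Section~\ref{sec:pat} introduces pattern conditions and the main construction. Section~\ref{sec:log} gives the bounds and shows that they are attained. Section~\ref{sec:clo} treats closure under conjunction and corrects the axiom system of \cite{SSV17}. Section~\ref{sec:con} concludes. Proofs not given in the text are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\para{Topological Notation.} We write $[m]=\{1,\dots,m\}$. Spaces are non-empty, and their open sets are also called \emph{arguments}. For an open $t$, let $t^*$ be the largest open set disjoint from $t$. We use the standard facts
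\[
t\subseteq t^{**},\qquad t^{***}=t^*,\qquad (s\cup t)^*=s^*\cap t^*,\qquad (s\cap t)^{**}=s^{**}\cap t^{**}.
\]
The \emph{cellularity} $c(u)\in\mathbb N\cup\{\infty\}$ of an open $u$ is the supremum of the sizes of finite families of pairwise disjoint non-empty open subsets of $u$. Every non-empty open subset of $u^{**}$ meets $u$, so $c(u)=c(u^{**})$.

A family of opens is \emph{linked} if any two members, distinct or not, intersect. Every linked family extends to a maximal one, called a \emph{maximal linked system}. Such a system is closed under open supersets and contains exactly one of $t$ and $t^*$ for each open $t$.

\para{Grounded Belief.} We omit from the models the family of evidence that generates the topology, as it plays no further role.

\begin{dfn}[Topological argumentation model \cite{SSV17}]
A \emph{model} $\M=(X,\tau,\lt,V)$ consists of a space $(X,\tau)$, a valuation $V$, and an \emph{attack relation} $\lt$ on $\tau$. Here $s\lt t$ is read ``$t$ attacks $s$'', and for all $s,s',t\in\tau$:
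\begin{itemize}
\item[(A1)] $s\cap t=\emptyset$ if and only if $s\lt t$ or $t\lt s$;
\item[(A2)] if $s\lt t$ and $s'\subseteq s$, then $s'\lt t$;
\item[(A3)] if $t\ne\emptyset$, then $\emptyset\lt t$ and $t\not\lt\emptyset$.
\end{itemize}
\end{dfn}

For $T\subseteq\tau$, let $d(T)$ be the set of opens each of whose attackers is attacked by a member of $T$. Let $\LFP$ be the least fixed point of $d$. It is included in every $T$ with $d(T)\subseteq T$. It contains every unattacked open, in particular $X$. It is conflict-free \cite{Dung}, hence linked, and it is closed under open supersets \cite[Proposition~3.1]{SSV17}.

\begin{dfn}[Grounded and evidence-based belief \cite{SSV17,BBOS}]
For $P\subseteq X$, \emph{grounded belief} $\B P$ holds if some member of $\LFP$ is included in $P$. \emph{Evidence-based belief} $\Bel P$ holds if the interior $\Int P$ is dense, that is, if $(\Int P)^*=\emptyset$.
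\end{dfn}

Formulas are built from variables with the Boolean connectives and $\B$. The formula $\B\varphi$ is true at all worlds if the extension of $\varphi$ is believed, and at none otherwise. A formula is \emph{valid} if it is true at all worlds of all models, and \emph{invalid} otherwise. Its \emph{belief subformulas} are its distinct subformulas of the form $\B\psi$.

\para{Rejected Arguments.} It will be convenient to describe belief by what it excludes.

\begin{dfn}[Rejected, self-defending, weak]
An argument $u$ is \emph{rejected} if $u^*\in\LFP$, equivalently if $\B(X\setminus u)$. An argument $t$ is \emph{self-defending} if $t^*\lt t$. An argument $u$ is \emph{weak} if no open $t\subseteq u^{**}$ is self-defending.
\end{dfn}

\begin{lem}\label{lem:rej}
The following hold in every model.
\begin{enumerate}
\item An argument is rejected if and only if it is disjoint from a member of $\LFP$.
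\item For open $f$, we have $f\in\LFP$ if and only if all attackers of $f$ are rejected, if and only if $f^*$ is rejected. Hence $\B P$ holds if and only if $(\Int P)^*$ is rejected.
\item Rejected arguments are weak. Weak arguments of finite cellularity are rejected.
\end{enumerate}
\end{lem}

The next lemma extends a construction that \cite{SSV17} uses for discrete spaces.

\begin{lem}\label{lem:can}
Let $F\subseteq\tau$ be a linked family that contains $X$, is closed under open supersets, and contains an open $s$ whenever it contains $s^{**}$. Put
\[
s\lt_F t\quad\text{iff}\quad s\cap t=\emptyset,\ \ s\notin F,\ \text{ and }\ (t\ne\emptyset\text{ or }s=\emptyset).
\]
Then $\lt_F$ is an attack relation with $\LFP=F$. The hypotheses hold for every maximal linked system and for the $\LFP$ of every model on $(X,\tau)$.
\end{lem}

\section{Forbidden Patterns of Attack}\label{sec:pat}

\begin{dfn}[Pattern condition]
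A \emph{pattern condition} is a set $H$ of universal first-order sentences with relation symbols $\lt$, $\subseteq$ and $=$, whose variables range over arguments. An \emph{$H$-model} is a model satisfying $H$. The condition \emph{guarantees} a formula if the formula is true at all worlds of all $H$-models.
\end{dfn}

By (A1), a pattern condition can express that two arguments are disjoint, and that an argument is empty ($t\lt t$). It cannot form the intersection or the union of two arguments. The conditions considered in \cite{SSV17} are all pattern conditions, whether or not they are restricted to non-empty arguments. They are symmetry, transitivity, unambiguity (if $t_1\lt t_2\lt t_3$, then neither of $t_1,t_3$ attacks the other) and conditional transitivity (if $t_1\lt t_2\lt t_3$ and $t_1,t_3$ are disjoint, then $t_1\lt t_3$).

\begin{dfn}[Width]
The \emph{width} of a model is the supremum of $c(u)$ over its rejected arguments $u$. The width of a pattern condition is the supremum of the widths of its models, or $0$ if it has none.
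\end{dfn}

In a finite discrete model, the width is the largest number of worlds that one belief excludes. By Lemma~\ref{lem:rej}(2), a model has width $0$ exactly when grounded and evidence-based belief coincide.

\para{Embeddings.} An \emph{embedding} of a model $\N$ in a model $\M$ is a map $e$ from the opens of $\N$ to those of $\M$ that preserves and reflects both $\subseteq$ and $\lt$. It is injective, and it preserves and reflects disjointness and emptiness. Every pattern condition true in $\M$ is then true in $\N$.

Suppose that a map $e$ from the opens of a space $Y$ to those of $\M$ preserves and reflects inclusion and disjointness. Declare that $t$ attacks $s$ when $e(s)\lt e(t)$. This relation inherits (A1)--(A3), and $e$ becomes an embedding. We call it the \emph{pullback} along $e$.

Embeddings need not preserve belief, even when the larger model has very well-behaved beliefs.

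\begin{example}\label{ex:M}
A detective has suspects $1,\dots,n$ and $r$, and she has evidence against each of them. She lets no argument attack one that is compatible with the guilt of $r$. Formally, let $\M_n$ be the discrete model on $[n]\cup\{r\}$ with attack relation $\lt_F$, where $F$ consists of the sets containing $r$. She believes exactly the consequences of $\{r\}$, so her beliefs are closed under conjunction.

For $n=3$, consider the arguments
\[
\emptyset,\quad\{1\},\ \{2\},\ \{3\},\quad\{2,3,r\},\ \{1,3,r\},\ \{1,2,r\},\quad\{1,2,3,r\}.
\]
Deleting $r$ from them changes neither inclusion nor disjointness. It produces a model on three worlds in which every pair is believed and no singleton is. So no pattern condition that guarantees closure under conjunction admits this detective.
\end{example}

The example does not depend on the particular attack relation, or on the majority rule that appears in it.

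\begin{pro}\label{pro:emb}
Let $\M$ have a weak argument $u$ with $c(u)\ge m\ge1$. For every maximal linked system $L$ on the discrete space $[m]$, some model on $[m]$ with $\LFP=L$ embeds in $\M$.
\end{pro}

\begin{proof}
Choose pairwise disjoint non-empty opens $z_1,\dots,z_m\subseteq u$. For $S\subseteq[m]$, write $z_S=\bigcup_{i\in S}z_i$ and $\bar S=[m]\setminus S$. Define
\[
e(S)=\begin{cases}(z_S)^{**}&\text{if }S\notin L,\\ (z_{\bar S})^{*}&\text{if }S\in L.\end{cases}
\]
In both cases $e(S)$ includes $z_i$ for $i\in S$ and is disjoint from $z_i$ for $i\notin S$. Hence $e$ reflects inclusion and disjointness.

Both expressions in the definition increase with $S$, the first is included in the second, and $L$ is closed upwards. Hence $e$ preserves inclusion. If $S\cap T=\emptyset$, then one of the two sets, say $S$, is outside $L$. The open set $e(T)$ is disjoint from $z_S$, and therefore from $(z_S)^{**}=e(S)$. So $e$ preserves disjointness.

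Give $[m]$ the pullback along $e$. If $S\notin L$, then $\bar S\in L$ and $e(\bar S)=e(S)^*$. Since $e(S)\subseteq u^{**}$ and $u$ is weak, $e(S)$ does not attack $e(\bar S)$. Thus no set outside $L$ is self-defending in the pullback. The sets outside $L$ are closed downwards, so they are all weak, and by Lemma~\ref{lem:rej}(3) they are rejected. This gives $L\subseteq\LFP$. Equality follows because $\LFP$ is linked and $L$ is maximal.
\end{proof}

For a model $\M$ with finitely many opens, there is a pattern condition $H(\M)$ whose models are exactly those that embed in $\M$. It says that every $(|\tau|+1)$-tuple of arguments has the atomic type of some tuple from $\M$. The models of Example~\ref{ex:M} will supply the extremal conditions.

\begin{lem}\label{lem:Mn}
If $e$ embeds $\N$ in $\M_n$ and $u$ is a non-empty rejected argument of $\N$, then $r\in e(u^*)$ and $e(u)\subseteq[n]$. Consequently $H(\M_n)$ has width exactly $n$.
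\end{lem}

\section{The Logic of a Pattern Condition}\label{sec:log}

We can now determine how much width is compatible with a new principle of belief.

\begin{theorem}\label{thm:main}
Let $k\ge3$. A pattern condition that guarantees an invalid formula with at most $k$ belief subformulas has width at most $\binom k2$. Some pattern condition of width exactly $\binom k2$ guarantees such a formula.
\end{theorem}

The upper bound needs small countermodels based on maximal linked systems. Fix a formula $\chi$. By an \emph{assignment} we mean a truth assignment to its variables, and we write $\pi(y)$ for the assignment at a world $y$.

\begin{lem}\label{lem:cells}
Let $\chi$ be invalid with at most $k$ belief subformulas, where $k\ge3$. There are $m\le\binom k2+1$, non-empty sets of assignments $C_1,\dots,C_m\subseteq C_1$, and a maximal linked system $L$ on $[m]$ with the following property. The formula $\chi$ is false somewhere in every model in which $\pi$ has range $C_1$ and
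\begin{equation}\label{eq:cells}
\B\,\pi^{-1}(R)\quad\text{iff}\quad\{i\mid C_i\subseteq R\}\in L\qquad\text{for all }R\subseteq C_1.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\chi$ be as in Lemma~\ref{lem:cells}. We show the following.
\begin{itemize}
\item[$(\dagger)$] If $\M$ has a weak argument of cellularity greater than $\binom k2$, then a countermodel to $\chi$ with at most $2^{\binom k2+1}$ opens embeds in $\M$.
\end{itemize}
Take $m$, the $C_i$ and $L$ from Lemma~\ref{lem:cells}. By Proposition~\ref{pro:emb}, a model on $[m]$ with $\LFP=L$ embeds in $\M$. Replace each world $i$ by the worlds $(i,\alpha)$ with $\alpha\in C_i$, and put $\pi(i,\alpha)=\alpha$. As opens take the sets $Y_S=\{(i,\alpha)\mid i\in S,\ \alpha\in C_i\}$, with the attack relation copied along $S\mapsto Y_S$. The new model still embeds in $\M$. The interior of $\pi^{-1}(R)$ is $Y_S$ for $S=\{i\mid C_i\subseteq R\}$, so \eqref{eq:cells} holds and $\chi$ is refuted. This proves $(\dagger)$. Rejected arguments are weak and pattern conditions pass to embedded models, so the upper bound follows.

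For the second claim, let $\alpha_i$ be a propositional formula saying that $p_i$ is true and at most two of $p_1,\dots,p_k$ are true. Put
\[
\chi_k:=(\B\alpha_1\wedge\dots\wedge\B\alpha_k)\rightarrow(\alpha_1\vee\dots\vee\alpha_k).
\]
To see that $\chi_k$ is invalid, take the discrete space whose worlds are $\emptyset$ and the two-element subsets of $[k]$. Make $p_i$ true at the worlds containing $i$. The extensions of the $\alpha_i$ form a linked family. Extend it to a maximal one and apply Lemma~\ref{lem:can}. Then $\chi_k$ is false at the world $\emptyset$.

Let $n=\binom k2$. By Lemma~\ref{lem:Mn}, it remains to show that $H(\M_n)$ guarantees $\chi_k$. Suppose that $e$ embeds $\N$ in $\M_n$ and that $\chi_k$ is false at a world $x$ of $\N$. Choose $f_i\in\LFP$ included in the extension of $\alpha_i$. No three of the $f_i$ have a common point, and $x$ lies outside $w=\bigcup_if_i$.

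The $n$ sets $f_i\cap f_j$ with $i<j$ are non-empty and pairwise disjoint. Each is disjoint from a third $f_l$, and so is rejected. By Lemma~\ref{lem:Mn}, their images are $n$ disjoint non-empty subsets of $[n]$. Therefore $[n]\subseteq e(w)$.

Each $f_i^*$ is rejected, and it is non-empty because it includes one of these intersections. By the same lemma, $r\in e(f_i^{**})$. Hence $e(w\cup f_i^{**})$ is the whole space of $\M_n$. As $e$ reflects inclusion, $w\cup f_i^{**}$ is the whole space of $\N$. Thus $x\in f_i^{**}$ for every $i$. This is impossible, since $f_1^{**}\cap f_2^{**}\cap f_3^{**}=(f_1\cap f_2\cap f_3)^{**}=\emptyset$.
\end{proof}

\para{Weak Aggregation.} For $n\ge1$, the axiom of \cite{SJ} (see also \cite{AB,LWD}) is
\[
\mathsf K_n:\qquad(\B p_0\wedge\dots\wedge\B p_n)\rightarrow\B\bigvee_{0\le i<j\le n}(p_i\wedge p_j).
\]
Thus $\mathsf K_1$ is closure under conjunction. For these axioms the threshold is linear in $n$.

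\begin{theorem}\label{thm:K}
Let $n\ge1$. The formula $\mathsf K_n$ is invalid. It is guaranteed by every pattern condition of width less than $n$, and by none of width greater than $n+1$. Both bounds are optimal: some pattern condition of width $n$ does not guarantee $\mathsf K_n$, and some pattern condition of width $n+1$ does.
\end{theorem}

Together, the two theorems give a dichotomy.

\begin{cor}\label{cor:dich}
For a pattern condition $H$, the following are equivalent: (1) $H$ guarantees some invalid formula; (2) $H$ has finite width; (3) $H$ guarantees $\mathsf K_n$ for some $n$.
\end{cor}

\begin{example}
Consider the probabilistic attack of \cite[Section~5]{SSV17} for the uniform measure on $2n+1$ worlds: $s\lt t$ if and only if $s\cap t=\emptyset$ and $|s|\le|t|$. Sets of size $n+1$ are unattacked, so the width is at least $n$. These models satisfy conditional transitivity, which is shown in \cite{SSV17} not to guarantee $\mathsf K_1$. By Corollary~\ref{cor:dich}, even all the pattern conditions common to these models, taken together, guarantee no invalid formula.
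\end{example}

\para{Weakest Conditions.} The claim $(\dagger)$ also allows us to find the best condition for any given principle.

\begin{theorem}\label{thm:weakest}
From a formula $\chi$ one can compute a pattern condition $W_\chi$, consisting of one sentence, such that a pattern condition $H$ guarantees $\chi$ if and only if every $H$-model satisfies $W_\chi$. It is decidable whether a given finite pattern condition guarantees a given formula.
\end{theorem}

\para{Fixed Spaces.} The countermodels so far live on new, finite spaces. One might hope that a pattern condition does better when the space of evidence is fixed, for instance as the real line. The next result excludes this.

\begin{theorem}\label{thm:fixed}
Suppose that a pattern condition $H$ has a model of positive width on some Hausdorff space without isolated points.
\begin{enumerate}
\item For every space $Y$ and every maximal linked system $L$ on $Y$, there is an $H$-model on $Y$ with $\LFP=L$.
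\item On every metrizable space without isolated points, every invalid formula is refuted by some $H$-model.
\end{enumerate}
\end{theorem}

In particular, for every pattern condition $H$, either grounded and evidence-based belief coincide in all $H$-models on $\mathbb R$, or the formulas true throughout these models are just the valid ones.

\section{The Price of Closure under Conjunction}\label{sec:clo}

For $\mathsf K_1$, the weakest condition has a short description.

\begin{dfn}[Condition W]
A model satisfies $\mathrm W$ if the following holds. Let $t_1,t_2,t_3$ be non-empty arguments, and for each $i$ let $s_i$ be an argument that is disjoint from $t_i$ and includes the other two. Then
\[
t_3\lt s_3\quad\text{implies}\quad s_1\lt t_1\ \text{ or }\ s_2\lt t_2 .
\]
\end{dfn}

This is a pattern condition in six variables. It yields the strongest version of \cite[Proposition~3.2]{SSV17} that pattern conditions allow.

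\begin{theorem}\label{thm:W}\leavevmode
\begin{enumerate}
\item In every $\mathrm W$-model, $\LFP$ is closed under finite intersections. Every model of a pattern condition that guarantees $\mathsf K_1$ satisfies $\mathrm W$.
\item In a $\mathrm W$-model on a Hausdorff space there is a set $D$ of at most two isolated points such that, for all $P$, $\B P$ holds if and only if $\Bel(P\cup D)$ does.
\item On a discrete space with at least three points, every two-element set arises in this way.
\end{enumerate}
\end{theorem}

\para{Combining Evidence.} Following \cite{Foley}, the authors of \cite{SSV17} separate the agent's ability to combine evidence from the closure of her beliefs. Our results show how robust this separation is. A universal norm of debate that only looks at which arguments attack or entail which others can secure closure only by nearly forbidding the agent to take sides. Matters change when the norm can itself combine evidence. Consider the requirement
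\[
\mathrm I:\qquad\text{if }f\cap g\lt t\text{ and }t\text{ meets both }f\text{ and }g,\text{ then }f\lt t\cap g\text{ or }g\lt t\cap f .
\]
It asks that an objection to a conjunction, which is compatible with each conjunct, can be combined with one of them into an objection to the other.

\begin{pro}\label{pro:I}
In every model satisfying $\mathrm I$, the family $\LFP$ is closed under finite intersections. Conversely, for every model in which $\LFP$ is so closed, there is a model on the same space that satisfies $\mathrm I$ and has the same $\LFP$.
\end{pro}

So $\mathrm I$ guarantees $\mathsf K_1$ and, by Example~\ref{ex:M}, has models of every positive finite width. Theorem~\ref{thm:main} therefore cannot be extended to universal conditions that use the operation $\cap$.

\para{A Correction to the Axiom System.} We have defined validity semantically. Theorem~4.1 of \cite{SSV17} states that the valid formulas are the theorems of the system ABBS. This system extends propositional logic by replacement of equivalents and the schemes
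\begin{gather*}
\B(\varphi\wedge\psi)\to\B\varphi\wedge\B\psi,\qquad\B\top,\qquad\B\varphi\to\neg\B\neg\varphi,\\
\B\varphi\to\B\B\varphi,\qquad\neg\B\varphi\to\B\neg\B\varphi.
\end{gather*}
That statement needs amending, because some instances of closure under conjunction are valid but not derivable. None of our results uses it.

\begin{pro}\label{pro:ax}
The valid formula $\B p\wedge\B q\to\B(p\wedge\B q)$ is not derivable in ABBS. The system becomes sound and strongly complete when we add the scheme $\B\varphi\wedge\theta\to\B(\varphi\wedge\theta)$, where $\theta$ has the form $\B\psi$ or $\neg\B\psi$.
\end{pro}

\section{Conclusion and Future Work}\label{sec:con}

Forbidding patterns of attack and inclusion strengthens the logic of grounded belief exactly when it bounds the number of conflicting arguments that one belief can exclude. We have found the optimal bounds in terms of the number of belief subformulas and for each weak aggregation axiom. For closure under conjunction, $\mathrm W$ is the weakest pattern condition and the optimal width is two.

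We have not classified the logics of the conditions of finite width, nor determined the complexity of the decision problem in Theorem~\ref{thm:weakest}. It would also be useful to know which principles can be guaranteed at unbounded width by universal conditions that use intersection, as $\mathsf K_1$ can.

\appendix
\section*{Appendix}

\begin{ap}{Proof of Lemma~\ref{lem:rej}}
(1) A rejected $u$ is disjoint from $u^*\in\LFP$. If $u$ is disjoint from $f\in\LFP$, then $f\subseteq u^*$, so $u^*\in\LFP$.

(2) An argument attacked by a member of $\LFP$ is rejected by (1). Conversely, let $u$ be rejected. By (A1), either $u^*$ attacks $u$, or $u$ attacks $u^*$, which $\LFP$ defends. In both cases a member of $\LFP$ attacks $u$. Since $\LFP=d(\LFP)$, this proves the first equivalence. If $f\in\LFP$, then $f^*$ is rejected by (1). If $f^*$ is rejected, then by (1) so are its open subsets, and these include all attackers of $f$. Finally, $\B P$ holds if and only if $\Int P\in\LFP$.

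(3) Let $t$ be self-defending, and let $T$ be the set of opens that meet $t$. By (A2), $t$ attacks every open outside $T$. By (A1), no member of $T$ attacks $t$. Hence $d(T)\subseteq T$, so $\LFP\subseteq T$ and $t$ is not rejected. If $u$ is rejected, then every open subset of $u^{**}$ is disjoint from $u^*$ and so is rejected. Therefore $u$ is weak.

For the second claim we use induction on $c(u)$. Let $u$ be weak with $c(u)$ finite. By (2), it suffices to show that every attacker $t$ of $u^*$ is rejected. We have $t\subseteq u^{**}$, so $t$ is weak and $u^*\subseteq t^*$. Equality here would make $t$ self-defending. So $t^*\not\subseteq u^*$, and $t^*\cap u$ is a non-empty open subset of $u^{**}$ disjoint from $t$. Thus $c(t)<c(u^{**})=c(u)$, and the induction hypothesis applies to $t$.
\end{ap}

\begin{ap}{Proof of Lemma~\ref{lem:can}}
As $F$ is linked, $\emptyset\notin F$, and of two disjoint opens at least one is outside $F$. This gives (A1) and (A3). Upward closure gives (A2). Members of $F$ are unattacked, so $F\subseteq\LFP$.

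If $s\notin F$, then $s^{**}\notin F$. In particular $s^{**}\ne X$, so $s^*\ne\emptyset$ and $s^{**}\lt_Fs^*$. Thus $s^*$ is self-defending, and $s\notin\LFP$ by Lemma~\ref{lem:rej}.

A maximal linked system that omits $s$ contains $s^*$ and hence omits $s^{**}$. For the $\LFP$ of a model, $s^{**}\in\LFP$ means that $s^*$ is rejected, which gives $s\in\LFP$. The other hypotheses were noted in Section~\ref{sec:pre}.
\end{ap}

\begin{ap}{Proof of Lemma~\ref{lem:Mn}}
By Lemma~\ref{lem:rej}(3), $u$ does not attack $u^*$. So the non-empty set $e(u)$ does not attack $e(u^*)$, although the two are disjoint. In $\M_n$ this requires $r\in e(u^*)$. Hence $e(u)\subseteq[n]$, which gives $c(u)\le n$. In $\M_n$ itself, $[n]$ is rejected and has cellularity $n$.
\end{ap}

\begin{ap}{Proof of Lemma~\ref{lem:cells}}
Take a countermodel to $\chi$, and let $A$ be the set of assignments that occur in it. Belief formulas have the same truth value at all worlds. So the extension of each subformula $\psi$ is $\pi^{-1}(|\psi|)$ for a unique $|\psi|\subseteq A$. List as $P_1,\dots,P_b$ the sets $|\psi|$ for the true belief subformulas $\B\psi$, and as $Q_1,\dots,Q_{b'}$ those for the false ones. Then $b+b'\le k$, and for all applicable $i,j$,
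\[
P_i\cap P_j\ne\emptyset,\qquad P_i\not\subseteq Q_j,\qquad A\not\subseteq Q_j .
\]
Let $C_1=A$. Let the list $C_2,\dots,C_m$ consist of the sets $P_i\cap P_j$ with $i<j$ and, if $b<k$, also the sets $P_i$. If $b<k$, then $m=1+\binom{b+1}2\le1+\binom k2$. If $b=k$, then $m=1+\binom k2$ and $b'=0$.

Write $S(R)=\{i\mid C_i\subseteq R\}$. The sets $S(P_i)$ and $[m]\setminus S(Q_j)$ together form a linked family. Indeed, each $S(P_i)$ is non-empty, and two of them share the index of $P_i\cap P_j$. The sets $S(P_i)$ and $[m]\setminus S(Q_j)$ share the index of $P_i$. All the sets $[m]\setminus S(Q_j)$ contain $1$.

Extend this family to a maximal linked system $L$. Then $S(P_i)\in L$ and $S(Q_j)\notin L$. In any model as in the statement, induction on subformulas using \eqref{eq:cells} shows that $\psi$ has extension $\pi^{-1}(|\psi|)$. Since $|\chi|\ne A$ and $\pi$ has range $A$, the formula $\chi$ is false somewhere.
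\end{ap}

\begin{ap}{Proof of Theorem~\ref{thm:K}}
We begin with a consequence of the failure of $\mathsf K_n$.

\smallskip\noindent\emph{Claim.} If $\mathsf K_n$ is false in a model, then there are pairwise disjoint non-empty opens $y_0,\dots,y_n$ whose union $y$ is not rejected, while the union of any $n$ of them is rejected.

\smallskip
There are $f_0,\dots,f_n\in\LFP$ such that $g=\bigcup_{i<j}(f_i\cap f_j)\notin\LFP$. So $v=g^*$ is not rejected. Put $w=f_1\cup\dots\cup f_n$, $y_0=v\cap w^*$, and $y_i=v\cap f_i$ for $i\ge1$. As $v$ is disjoint from $g$, these sets are pairwise disjoint. Moreover, $\bigcup_{i\ne j}y_i$ is disjoint from $f_j$ for each $j$, and hence is rejected. Since $w\cup w^*$ is dense, $y=v\cap(w\cup w^*)$ satisfies $y^*=v^*$. So $y$ is not rejected. It follows that no $y_j$ is empty, and the claim is proved.

\smallskip\noindent\emph{Width less than $n$.} By the claim, every countermodel to $\mathsf K_n$ has width at least $n$.

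\smallskip\noindent\emph{Width greater than $n+1$.} We use the apex game on the $n+2$ points $0,\dots,n,a$. Let $L$ be a maximal linked system containing $\{0,\dots,n\}$ and all the sets $\{a,i\}$. Make $p_i$ true exactly on $\{a,i\}$. The disjunction in $\mathsf K_n$ then has extension $\{a\}\notin L$. So $\mathsf K_n$ is false under this valuation for every attack relation with $\LFP=L$. By Lemma~\ref{lem:can} there is such a model $\N_n$, so $\mathsf K_n$ is invalid. By Proposition~\ref{pro:emb}, some such model embeds in each model of width at least $n+2$.

\smallskip\noindent\emph{A condition of width $n$.} The condition $H(\N_n)$ does not guarantee $\mathsf K_n$. The system $L$ contains a pair and no singleton, so $\N_n$ has width $n$. Suppose that a model embedded in $\N_n$ had a rejected $u$ with $c(u)\ge n+1$. Counting $u^*$, it would have $n+2$ pairwise disjoint non-empty opens, and so at least $2^{n+2}$ opens. The embedding would then be bijective and would preserve width, a contradiction. So $H(\N_n)$ has width $n$.

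\smallskip\noindent\emph{A condition of width $n+1$.} By Lemma~\ref{lem:Mn}, it suffices to show that $H(\M_{n+1})$ guarantees $\mathsf K_n$. Suppose that $e$ embeds a countermodel in $\M_{n+1}$, and take $y_0,\dots,y_n$ from the claim. They are rejected, so by Lemma~\ref{lem:Mn} their images are disjoint non-empty subsets of $[n+1]$. These images therefore cover $[n+1]$. The set $y^*=y_0^*\cap(y_1\cup\dots\cup y_n)^*$ is an intersection of two members of $\LFP$, so it is non-empty. Hence $e(y^*)=\{r\}$, which is unattacked. Then $y^*$ is unattacked and $y$ is rejected, a contradiction.
\end{ap}

\begin{ap}{Proof of Theorem~\ref{thm:weakest}}
Let $k\ge3$ bound the number of belief subformulas of $\chi$. We show that there is a number $N$, computable from $k$, such that a countermodel to $\chi$ with at most $N$ opens embeds in every countermodel $\M=(X,\tau,\lt,V)$.

If $\M$ has a weak argument of cellularity greater than $\binom k2$, we use $(\dagger)$. Otherwise, by Lemma~\ref{lem:rej}(3), its weak and its rejected arguments coincide. For each belief subformula $\B\psi$, let $f_\psi$ be the interior of the extension of $\psi$. Then $\B\psi$ is true if and only if $f_\psi^*$ is weak. If it is false, choose a self-defending $t_\psi\subseteq f_\psi^*$. Let $G$ be the set of these at most $2k$ opens $f_\psi$ and $t_\psi$.

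The opens $s$ with $s=s^{**}$ form a Boolean algebra, with meet $s\cap t$, join $(s\cup t)^{**}$ and complement $s^*$. Let $\mathcal A$ be its subalgebra generated by $\{g^{**}\mid g\in G\}$. Let $\sigma$ be the closure of $\mathcal A\cup G$ under binary unions and intersections. This is a finite topology on $X$, and its size has a bound computable from $k$. The map $s\mapsto s^{**}$ takes intersections to meets and unions to joins. So for every $s\in\sigma$ we have $s^{**}\in\mathcal A$, and hence $s^*\in\mathcal A$. In particular, $s^*$ is the same in $\sigma$ as in $\tau$.

Let $\N$ be the restriction of $\M$ to $\sigma$, with the same worlds and valuation. It embeds in $\M$. A member of $\sigma$ is self-defending in $\N$ exactly when it is so in $\M$. As the witnesses $t_\psi$ were kept, $f_\psi^*$ is weak in $\N$ exactly when it is weak in $\M$. Weak and rejected arguments coincide in $\N$, since $\sigma$ is finite. If $\psi$ has the same extension in both models, then its interior is $f_\psi$ in both, so $\B\psi$ has the same truth value. By induction, $\N$ refutes $\chi$. This establishes the bound $N$.

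In a model with at most $N$ opens, we can identify worlds that lie in the same opens and have the same assignment. This bounds the number of worlds. So we can compute, up to isomorphism, the finitely many structures $(\sigma,\lt,\subseteq)$ of countermodels with at most $N$ opens. Let $W_\chi$ be the universal sentence saying that none of them embeds.

We have just shown that $W_\chi$ guarantees $\chi$. If an $H$-model violates $W_\chi$, then a countermodel embeds in it and so satisfies $H$. This proves the equivalence. For finite $H$, it suffices to check whether one of the listed structures satisfies $H$.
\end{ap}

\begin{ap}{Proof of Theorem~\ref{thm:fixed}}
Let $\M$ be the given model. We first show that it has an unattacked open that is not dense. Suppose otherwise, and let $J$ be the family of dense opens. If $f\in d(J)$, then every attacker of $f$ is disjoint from a dense open, and so is empty. By (A3), $f$ is then non-empty and unattacked, so $f\in J$. Thus $\LFP\subseteq J$ and the width is $0$, a contradiction.

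Fix an unattacked $f$ with $f^*\ne\emptyset$. By (A2), all open supersets of $f$ are unattacked. As the space is Hausdorff and has no isolated points, $c(f^*)=\infty$.

(1) Introduce a propositional variable $[s\lt t]$ for each pair of opens of $Y$. Consider the instances of (A1)--(A3), the instances of the sentences in $H$, and the formulas $\neg[s\lt t]$ for $s\in L$. After the statements about sets have been evaluated, each of these is a propositional formula. By compactness, it suffices to satisfy those that mention only the opens in a finite set $\Sigma$.

Choose points $y_1,\dots,y_m\in Y$ so that every non-empty set $s\cap t$ or $s\setminus t$ with $s,t\in\Sigma$ contains one of them. Choose pairwise disjoint non-empty opens $z_1,\dots,z_m\subseteq f^*$. For $s\in\Sigma$, put
\[
e(s)=\bigcup_{y_i\in s}z_i\quad\text{if }s\notin L,\qquad\qquad e(s)=f\cup\bigcup_{y_i\in s}z_i\quad\text{if }s\in L.
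\]
The map $e$ preserves inclusion and disjointness because $L$ is closed upwards and linked. It reflects them by the choice of the points. Make $[s\lt t]$ true when $e(s)\lt e(t)$. The instances of (A1)--(A3) and of $H$ hold because they hold in $\M$. For $s\in L$, the set $e(s)$ includes $f$ and is unattacked.

We obtain an attack relation on $Y$ that satisfies $H$ and leaves all members of $L$ unattacked. Then $L\subseteq\LFP$, and maximality gives equality.

(2) Let $Y$ be metrizable without isolated points, and let $\chi$ be invalid. Take $C_1,\dots,C_m$ and $L$ from Lemma~\ref{lem:cells}, and choose pairwise disjoint non-empty opens $u_1,\dots,u_m$ of $Y$. A metrizable space without isolated points can be partitioned into any positive finite number of dense subsets \cite{Ceder}. Applying this to each $u_i$, choose a valuation such that $\pi$ maps $u_i$ onto $C_i$ and takes each value in $C_i$ on a dense subset of $u_i$. Give the remaining points any assignment in $C_1$.

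The sets $u_S=\bigcup_{i\in S}u_i$ with $S\in L$ form a linked family. Extend it to a maximal linked system, and use (1) to make this the $\LFP$ of an $H$-model. Let $R\subseteq C_1$ and $S=\{i\mid C_i\subseteq R\}$. If $S\in L$, then $\pi^{-1}(R)$ includes $u_S$ and is believed. If $S\notin L$, then $u_{[m]\setminus S}\in\LFP$. By density this set is disjoint from the interior of $\pi^{-1}(R)$, so $\pi^{-1}(R)$ is not believed. Thus \eqref{eq:cells} holds and $\chi$ is refuted.
\end{ap}

\begin{ap}{Proof of Theorem~\ref{thm:W}}
(1) Suppose that $f,g\in\LFP$ and $f\cap g\notin\LFP$. By Lemma~\ref{lem:rej}, $f\cap g$ has an attacker $t$ that meets every member of $\LFP$. As in the proof of \cite[Proposition~3.2]{SSV17}, consider
\[
t_1=t\cap f,\qquad t_2=t\cap g,\qquad t_3=f\cap g .
\]
These are non-empty and pairwise disjoint. The first is disjoint from $g$ and the second from $f$. So both are rejected, and neither is self-defending. With $s_1=t_1^*$, $s_2=t_2^*$ and $s_3=t$, we have a violation of $\mathrm W$.

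Conversely, let the $t_i$ and $s_i$ violate $\mathrm W$ in an $H$-model. On the subsets of $[3]$, put
\[
e(\emptyset)=\emptyset,\qquad e(\{i\})=t_i,\qquad e([3]\setminus\{i\})=s_i,\qquad e([3])=X .
\]
This map preserves inclusion and disjointness. It reflects them because $e(S)$ includes $t_i$ for $i\in S$ and is disjoint from $t_i$ otherwise. The pullback therefore satisfies $H$. In it, $\{1\}$ and $\{2\}$ are weak, while $\{1,2\}$ is self-defending. By Lemma~\ref{lem:rej}(3), $\LFP$ contains $\{2,3\}$ and $\{1,3\}$ but not $\{3\}$. So $H$ does not guarantee $\mathsf K_1$.

(2) By (1) and Theorem~\ref{thm:K}, the width is at most $2$. In a Hausdorff space, this means that each rejected argument has at most two points. By (1) and the identity $(u\cup v)^*=u^*\cap v^*$, the rejected arguments are closed under finite unions. So there is a largest one, $D$. It is open and has at most two points, so it is closed and its points are isolated.

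Now $\B P$ holds if and only if $(\Int P)^*\subseteq D$. As $D$ is both open and closed, $\Int(P\cup D)=\Int P\cup D$ and $(\Int P\cup D)^*=(\Int P)^*\setminus D$. The claim follows.

(3) Let $D=\{x,y\}$. Let $\emptyset$ and the supersets of $D$ attack only $\emptyset$. Let each of $\{x\}$ and $\{y\}$ attack exactly the proper subsets of its complement. Let every other set attack exactly the subsets of its complement.

Conditions (A2) and (A3) are immediate, and attack implies disjointness. For the rest of (A1), take disjoint non-empty $s$ and $t$. If one of them is disjoint from $D$, it attacks the other. Otherwise we may assume $x\in s$ and $y\in t$. If neither attacked the other, then $s=\{x\}$ and $t=\{y\}=X\setminus\{x\}$, contrary to $|X|\ge3$.

In a violation of $\mathrm W$, each of $t_1,t_2$ would be $\{x\}$, $\{y\}$ or a superset of $D$. Being disjoint, they would be the two singletons. Then $s_3\supseteq D$ could not attack $t_3$. So $\mathrm W$ holds. Finally, $\{x\}$ and $\{y\}$ are weak, hence rejected, so $D$ is the set obtained in (2).
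\end{ap}

\begin{ap}{Proof of Proposition~\ref{pro:I}}
The family $\LFP$ is the union of the stages $G_\alpha=d(\bigcup_{\beta<\alpha}G_\beta)$. The \emph{rank} of a member is the first stage that contains it. Every attacker of a member is attacked by a member of smaller rank.

Assume $\mathrm I$, and suppose that $f,g\in\LFP$ and $f\cap g\notin\LFP$. Choose such $f,g$ with the lexicographically least pair of ranks. Some attacker $t$ of $f\cap g$ is not rejected, so it meets both $f$ and $g$. If $f\lt t\cap g$, then some $f'\in\LFP$ of smaller rank than $f$ attacks $t\cap g$. By minimality $f'\cap g\in\LFP$. This set is disjoint from $t$, so $t$ is rejected, a contradiction. If $g\lt t\cap f$, we lower the rank of $g$ in the same way.

Conversely, let $F$ be the $\LFP$ of a model, and assume that it is closed under finite intersections. By Lemma~\ref{lem:can}, the relation $\lt_F$ has the same $\LFP$. Suppose that $f\cap g\lt_Ft$ and that $t$ meets both $f$ and $g$. Then $f\cap g\notin F$, so one of the two sets, say $f$, is outside $F$. The set $t\cap g$ is non-empty and disjoint from $f$, so $f\lt_Ft\cap g$.
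\end{ap}

\begin{ap}{Proof of Proposition~\ref{pro:ax}}
In a topological argumentation model, a formula $\theta$ of the stated form is true everywhere if it is true somewhere. So the new scheme and the two introspection schemes are valid. The remaining schemes are valid because belief is closed upwards and $\LFP$ is a linked family containing $X$. The rules clearly preserve validity.

For underivability, interpret $\B$ on the subsets of $U=[3]\cup\{r\}$ by
\[
\beta(P)=\begin{cases}(P\cap[3])\cup\{r\}&\text{if }|P\cap[3]|\ge2,\\ P\cap[3]&\text{otherwise.}\end{cases}
\]
The map $\beta$ is monotone and idempotent, fixes $U$, and commutes with complementation. Hence every theorem of ABBS has value $U$ under every valuation. Give $p$ the value $\{1,2\}$ and $q$ the value $\{2,3\}$. Then $\B p$ and $\B q$ hold at $r$. But $p\wedge\B q$ has value $\{2\}$, so $\B(p\wedge\B q)$ fails at $r$.

For completeness we use a standard canonical model argument (compare \cite{Chellas}). Let $\Gamma$ be maximal consistent in the extended system. Let $X$ consist of the maximal consistent sets that contain the same formulas $\B\psi$ as $\Gamma$, and put $|\varphi|=\{\Delta\in X\mid\varphi\in\Delta\}$. We claim that
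\begin{equation}\label{eq:mono}
\B\varphi\in\Gamma\ \text{ and }\ |\varphi|\subseteq|\psi|\qquad\text{imply}\qquad\B\psi\in\Gamma .
\end{equation}
By Lindenbaum's lemma, the inclusion yields a theorem $\varphi\wedge\theta_1\wedge\dots\wedge\theta_l\to\psi$, where each $\theta_i\in\Gamma$ is a belief formula or the negation of one. Applying the new scheme $l$ times gives $\B(\varphi\wedge\theta_1\wedge\dots\wedge\theta_l)\in\Gamma$. Monotonicity, which is derivable in ABBS, then gives $\B\psi\in\Gamma$.

Let $F$ consist of the subsets of $X$ that include $|\varphi|$ for some $\B\varphi\in\Gamma$. This family contains $X$ and is closed upwards. It is linked, by \eqref{eq:mono} and the scheme $\B\varphi\to\neg\B\neg\varphi$. Lemma~\ref{lem:can} gives a model on the discrete space $X$ with $\LFP=F$, and we put $V(p)=|p|$. By induction, using \eqref{eq:mono} for $\B$, every formula $\varphi$ has extension $|\varphi|$. So all of $\Gamma$ is true at the world $\Gamma$.
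\end{ap}

\end{document}
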